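\documentclass[twoside]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[colorlinks=true,linkcolor=red,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\comb}{\mathsf{C}}

\begin{document}

\title{A sharp orthogonality threshold for heterogeneous angular synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the $k$-synchronization problem, $k$ groups of $n$ angles are to be recovered from unlabeled pairwise offsets, each of which comes from group $l$ with probability $p_l$. Cucuringu and Tyagi proved that a spectral algorithm succeeds when the groups are $\delta$-orthogonal, for a $\delta$ that is doubly exponentially small in $k$, and suspected this requirement to be pessimistic. We determine how large $\delta$ can be. Consider the weights for which the ratio of the largest weight to the smallest gap is at most $r$, where $r=k^{1+o(1)}$. Over this class the threshold is $\delta_*=1/(r\log k)$, including the leading constant. For $\delta\le(1-\varepsilon)\delta_*$, the spectral algorithm recovers every group with correlation $1-o(1)$, given enough measurements. For $\delta\ge(1+\varepsilon)\delta_*$, no estimator does. We construct two $\delta$-orthogonal configurations, with the same distinct and equally spaced weights, whose measurements have exactly the same distribution, although the heaviest group of one has correlation at most $1/2+o(1)$ with every group of the other. The obstruction persists on the complete graph, without outliers, and for arbitrarily large $n$.
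\end{abstract}

{\hypersetup{linkcolor=black}\tableofcontents}

\section{Introduction}

\emph{Angular synchronization} asks for $n$ angles, given noisy values of some of their differences. Singer \cite{sync} showed that the angles can be read off the top eigenvector of a Hermitian matrix built from the data. In the heterogeneous version, introduced by Cucuringu and Tyagi \cite{CT}, there are $k$ groups of angles, and the group behind each measurement is hidden. The groups may stand for conformations of a molecule, or for the opinions of different judges. The algorithm of \cite{CT} estimates the $j$-th most frequent group by the $j$-th eigenvector.

The analysis of this algorithm needs an assumption that has no counterpart for a single group: the groups, viewed as unit vectors in $\mathbb{C}^n$, must have pairwise inner products of modulus at most $\delta$. The value of $\delta$ allowed in \cite{CT} is extremely small, and its authors comment that the condition is probably pessimistic but seems hard to relax. One may also doubt that orthogonality belongs to the problem at all. Eigenvectors are forced to be orthogonal, whereas a general estimator is not. Moreover, the spectral algorithm uses only the first Fourier coefficient of each measurement, while a general estimator can use all of them, and can exploit exact coincidences around cycles.

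We find the amount of orthogonality that the spectral algorithm needs. We then show that, in the worst case, every other estimator needs asymptotically the same amount.

\paragraph{Related work}
The closest work is \cite{CT}, whose guarantee is recalled in Section \ref{sec:setup}. He et al.\ \cite{GNN} later proposed a graph neural network for the same problem. We know of no earlier improvement of the condition on $\delta$, and of no lower bound for it. Higher Fourier coefficients have been studied for a single group of angles, both in algorithms \cite{GZ} and in computational lower bounds \cite{Li}. There the obstacle is noise, which plays no role in our lower bound. Refined perturbation bounds for small eigengaps \cite{CWC,OVW} rely on the randomness of the perturbation, while the perturbation caused by non-orthogonality is deterministic.

Kueng and Tropp \cite{KT} give conditions under which a correlation matrix has a unique decomposition into rank-one sign matrices. This is the identifiability question for angles in $\{0,\pi\}$. Our configurations are analogous to \emph{homometric} sets, which are non-congruent sets with the same differences \cite{BEG,RS}. Here the differences must agree in distribution for each pair of vertices separately, and the Gram matrix must be controlled as well.

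\paragraph{Notation}
We write $\iota=\sqrt{-1}$, $\mathbb{T}$ for the unit circle, and $[\zeta]$ for the unit point mass at $\zeta\in\mathbb{T}$. The spectral and Frobenius norms are $\norm{\cdot}_2$ and $\norm{\cdot}_F$. For unit vectors, $\sin\angle(u,v)=(1-|\ip{u}{v}|^2)^{1/2}=\norm{uu^*-vv^*}_2$, which obeys the triangle inequality. Logarithms are natural. The letter $C$ and the constants in $O(\cdot)$ and $\asymp$ are absolute.

\paragraph{Paper outline}
Section \ref{sec:setup} describes the model and states the threshold. Section \ref{sec:upper} analyzes the spectral algorithm below the threshold, and Section \ref{sec:lower} constructs the indistinguishable configurations above it. Section \ref{sec:conclusion} lists open questions. Standard tools and the proofs of the lemmas and propositions are in the appendices.

\section{$k$-synchronization: setup, motivation, \& main results}\label{sec:setup}

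Let $n>k\ge2$. The \emph{weights} are numbers $p_1>\dots>p_k>0$ with $\eta=1-\sum_lp_l\ge0$, and $P=\operatorname{diag}(p_1,\dots,p_k)$. A \emph{configuration} is a matrix $Z=[z_1\ \cdots\ z_k]$ with entries $z_{l,i}=n^{-1/2}e^{\iota\theta_{l,i}}$. It is \emph{$\delta$-orthogonal} if $|\ip{z_l}{z_{l'}}|\le\delta$ for all $l\ne l'$. We use the measurement model of \cite{CT}.

\begin{framed}
\textit{$k$-synchronization in the Erd\H{o}s--R\'enyi model.}
\begin{itemize}
\item \textbf{Input:} Each pair $i<i'$ is measured with probability $\lambda\in(0,1]$. Its measurement $\Theta_{ii'}$ equals $(\theta_{l,i}-\theta_{l,i'})\bmod 2\pi$ with probability $p_l$, and is a uniform outlier with probability $\eta$. Different pairs are independent.
\item \textbf{Goal:} Estimate $z_1,\dots,z_k$, each up to a global phase.
\end{itemize}
\end{framed}

The law of the input is denoted by $\Pb_Z$. We say that $k$ unit vectors \emph{$\alpha$-recover} $Z$ if they can be ordered as $\hat z_1,\dots,\hat z_k$ with $|\ip{\hat z_l}{z_l}|^2\ge\alpha$ for every $l$.

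\paragraph{Spectral method}
Let $H$ be the Hermitian matrix with $H_{ii'}=e^{\iota\Theta_{ii'}}$ on measured pairs, zero on the other pairs, and $H_{ii}=\lambda\sum_lp_l$. Then $\E H=n\lambda ZPZ^*$. The algorithm of \cite{CT} computes unit eigenvectors $v_1,\dots,v_k$ for the $k$ largest eigenvalues of $H$, and rescales their entries to a common modulus. The rescaling at most doubles the distance to any phase multiple of $z_j$, so we follow \cite{CT} and state guarantees for $v_j$.

\paragraph{The known guarantee}
Put $p_{k+1}=0$ and $\gamma=\min_{l\le k}(p_l-p_{l+1})$, and let
\[
\cP(k,r)=\{\text{weights with } p_1\le r\gamma\}.
\]
This class is nonempty exactly when $r\ge k$. The case $r=k$ consists of the best separated weights, $p_l\propto k+1-l$.

Theorem 2 of \cite{CT} gives recovery when $n\lambda\gtrsim\max\{\log n,\gamma^{-2}\}$ and $\delta$ is small enough. One of its conditions is $\psi_{k-1}\le1/8$, where
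\[
\psi_1=\frac{p_2(k-1)}{p_1-p_2}\,\delta,\qquad \psi_j=C_j\sqrt{\psi_{j-1}},\qquad C_j\ge1 .
\]
Even for the best separated weights, this forces $\delta\le 8^{-2^{k-2}}$. Applying the Davis--Kahan theorem \cite{DK} directly to $P^{1/2}Z^*ZP^{1/2}$ would allow $\delta$ of order $1/(rk)$. The true threshold is larger still, by a factor $k/\log k$.

\begin{theorem}\label{thm:main}
Fix $\varepsilon\in(0,1)$, let $r=r(k)$ satisfy $k\le r\le k^{1+o(1)}$, and set
\[
\delta_*=\frac{1}{r\log k}.
\]
The following statements hold for all sufficiently large $k$.
\begin{enumerate}
\item Let $\delta\le(1-\varepsilon)\delta_*$ and $n\lambda\ge\log n$. For all weights in $\cP(k,r)$ and every $\delta$-orthogonal $Z$, with probability at least $1-1/n$,
\[
\min_{j\le k}|\ip{v_j}{z_j}|^2\ge1-\frac{C}{\varepsilon^2}\Big(\frac1{\log k}+\frac1{n\lambda\gamma^2}\Big).
\]
\item Let $\delta\ge(1+\varepsilon)\delta_*$ and $n\ge k^3$. Take the weights $p_l=\gamma(\lfloor r\rfloor+1-l)$ in $\cP(k,r)$, with any $\eta\in[0,1)$. There are $\delta$-orthogonal configurations $Z$ and $W$ such that $\Pb_Z=\Pb_W$ for every $\lambda$, and
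\[
\max_{l\le k}|\ip{z_1}{w_l}|\le\frac12+\frac1{\log k}.
\]
Hence no estimator $0.76$-recovers every $\delta$-orthogonal configuration with probability greater than $1/2$, even if it knows the weights.
\end{enumerate}
\end{theorem}

\subsection{Summary of our main contributions}
\begin{enumerate}
\item Our main contribution is the construction behind part 2 (Theorem \ref{thm:lower}). It shows that well separated weights do not make the model identifiable, even when $\norm{Z^*Z-I}_2=O(1/\log k)$.
\item For arbitrary weights and every $k$, we replace the recursive conditions of \cite{CT} by one condition that is linear in $\delta$ (Theorem \ref{thm:upper}). This gives part 1.
\item We locate the role of arithmetic. The spectral algorithm breaks down whatever the arithmetic nature of the weights (Proposition \ref{prop:spectral}), but exact indistinguishability near $\delta_*$ is impossible for equally spaced weights with $p_1/(p_1-p_2)$ irrational (Proposition \ref{prop:irrational}).
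\end{enumerate}

\section{Below the threshold: Recovery by the spectral method}\label{sec:upper}

\subsection{Main result}
With $p_0=\infty$, define for $1\le j\le k$
\[
g_j=\min\{p_{j-1}-p_j,\ p_j-p_{j+1}\},\qquad
L_j=\max\Big\{\sum_{l<j}\frac{p_l}{p_l-p_j},\ \sum_{l>j}\frac{p_l}{p_j-p_l}\Big\}.
\]

\begin{theorem}\label{thm:upper}
Let $Z$ be $\delta$-orthogonal and $n\lambda\ge\log n$. With probability at least $1-1/n$, every $j$ with $\delta L_j<1$ satisfies
\[
\sin\angle(v_j,z_j)\le\frac1{1-\delta L_j}\Bigg(\delta\sqrt{\frac{8L_jp_j}{g_j}}+\frac{C}{g_j\sqrt{n\lambda}}\Bigg).
\]
\end{theorem}

We make two comments on this bound.
\begin{enumerate}
\item For weights in $\cP(k,r)$ we have $|p_l-p_j|\ge|l-j|\gamma$, so $L_j\le r(1+\log k)$ and $p_j/g_j\le r$. If $\delta\le(1-\varepsilon)\delta_*$ and $k$ is large, then $1-\delta L_j\ge\varepsilon/2$ and $\delta^2L_jp_j/g_j\le1/\log k$. This proves part 1 of Theorem \ref{thm:main}.
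\item The sampling term has the same order as in \cite{CT}. The gain is in $\delta$. For fixed weights, the contribution of $\delta$ to $1-|\ip{v_j}{z_j}|^2$ is now $O(\delta^2)$ for every $j$, with a constant depending on the weights, in place of order $\delta^{1/2^{j-1}}$.
\end{enumerate}

For the spectral method alone, a converse is easy to obtain.

\begin{proposition}\label{prop:spectral}
Let $\delta\in(0,1)$ be rational with $\delta(L_1-p_1/g_1)>1$. For infinitely many $n$ there is a $\delta$-orthogonal $Z$ for which every top eigenvector of $\E H$ is orthogonal to $z_1$.
\end{proposition}

The proof is in Appendix \ref{app:spectral}.

\subsection{Proof of Theorem \ref{thm:upper}}
Write $s=1-\delta L_j$ and $\rho=2\delta^2L_jp_j/(s^2g_j)$. The first term of the bound equals $2\sqrt\rho$, so we may assume $\rho\le1/4$. We treat $\E H$ first, and then the noise.

\begin{lemma}\label{lem:population}
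If $s>0$ and $\rho\le1/4$, then the $j$-th largest eigenvalue of $ZPZ^*$ is at distance at least $3sg_j/4$ from all the others. Its unit eigenvector $\widetilde v_j$ satisfies $\sin\angle(\widetilde v_j,z_j)\le2\sqrt\rho$.
\end{lemma}

\begin{lemma}\label{lem:noise}
If $n\lambda\ge\log n$, then $\norm{H-\E H}_2\le C\sqrt{n\lambda}$ with probability at least $1-1/n$.
\end{lemma}

These are proved in Appendices \ref{app:population} and \ref{app:noise}. On the event of Lemma \ref{lem:noise}, inequality \eqref{eq:dk} gives $\sin\angle(v_j,\widetilde v_j)=O(1/(sg_j\sqrt{n\lambda}))$. The theorem follows from the triangle inequality. \qed

\section{Above the threshold: Two configurations with the same measurements}\label{sec:lower}

The \emph{profile} of vertex $i$ is the vector $x=(e^{\iota\theta_{l,i}})_{l\le k}\in\mathbb{T}^k$. The law of the measurement between vertices with profiles $x$ and $x'$ depends on them only through
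\[
\mu(x,x')=\sum_lp_l\,[x_l\overline{x'_l}].
\]

\subsection{An example with tied weights}
Consider the four \emph{patterns}
\[
\chi_0=(1,1,1,1),\quad\chi_1=(1,-1,1,-1),\quad\chi_2=(1,1,-1,-1),\quad\chi_3=(1,-1,-1,1).
\]
Suppose for a moment that $k=4$ and that the weights are equal. Give each pattern, as a profile, to a quarter of the vertices. The groups are then orthogonal, and the offset between different quarters is $0$ or $\pi$ with equal probability. Negating the profiles in the first quarter therefore changes no $\mu(x,x')$. The new configuration $W$ has $|\ip{z_l}{w_{l'}}|=1/2$ for all $l,l'$.

With distinct weights the two offsets are no longer equally likely for all pairs of quarters, and the negation can be detected. We will hide it by moving many other groups through small angles at the same time.

\subsection{Main result}

\begin{theorem}\label{thm:lower}
Let $k$ exceed an absolute constant. Let $r$ be an integer with $k/\log k\le r\le k^{1.01}$, and put $\Lambda=\max\{1,r/k\}\log k$. Suppose that for some $j\le k-5k/\log^2k$ and some $\gamma_0>0$,
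\begin{equation}\label{eq:AP}
p_{j+i}=\gamma_0(r-i),\qquad0\le i\le5k/\log^2k .
\end{equation}
Then for every $n\ge k^3$ there are configurations $Z$ and $W$, both $\delta$-orthogonal with
\[
\delta=\frac1{r(\log k-90\log\Lambda)},
\]
such that $\Pb_Z=\Pb_W$ for every $\lambda$, and $\max_l|\ip{z_j}{w_l}|\le\frac12+\frac1{\log k}$.
\end{theorem}

Let us record what this implies.
\begin{enumerate}
\item Taking $j=1$ and $\lfloor r\rfloor$ in place of $r$ gives the configurations in part 2 of Theorem \ref{thm:main}, because $\log\Lambda=o(\log k)$ there. Every unit vector $v$ has $|\ip v{z_1}|^2+|\ip v{w_l}|^2\le1+|\ip{z_1}{w_l}|<1.52$. So no output $0.76$-recovers both $Z$ and $W$. Since the laws agree, one of these two disjoint events has probability at most $1/2$.
\item Individual groups have sharp thresholds too. Let $p_l\propto k+1-l$, and suppose that $r_j=k+1-j$ satisfies $r_j\log k/k\to\infty$. Then $L_j\le k+r_j(1+\log k)$, and Theorems \ref{thm:upper} and \ref{thm:lower} place the threshold for group $j$ at $(1+o(1))/(r_j\log k)$.
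\item For all $k\le r\le k^{1.01}$, the two theorems determine the threshold over $\cP(k,r)$ up to an absolute factor. We have not optimized the exponents below, and the proof needs $k$ to be very large.
\end{enumerate}

The integrality of $r$ costs nothing in Theorem \ref{thm:main}, which concerns a class of weights. For an individual weight vector it cannot simply be dropped, as we show in Appendix \ref{app:irrational}.

\begin{proposition}\label{prop:irrational}
Let $p_l=\gamma_0(r+1-l)$ for all $l$, with $r$ irrational. If $Z$ is $\delta$-orthogonal with $\delta<1/(k-1)$ and $\Pb_Z=\Pb_W$, then each $w_l$ is a phase multiple of $z_l$.
\end{proposition}

\subsection{Proof of Theorem \ref{thm:lower}}
We first describe two kinds of profiles, such that reflecting all profiles of the first kind preserves the law of the measurements. We then build a distribution on such profiles whose coordinates are nearly uncorrelated. Sampling $n$ profiles from it gives $Z$.

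\paragraph{Cells and parameters}
Equality of the measures $\mu$ is unaffected by rescaling the weights, so we set $\gamma_0=1/2$. Let
\[
D=\lfloor k/\Lambda^2\rfloor,\qquad K=\lceil\Lambda^{80}\rceil,\qquad q=\lceil k/\Lambda^{40}\rceil,\qquad Q=\lceil k/\Lambda^{16}\rceil,\qquad \err=\frac1{k\Lambda^2},
\]
and put $\phi=\pi/(2q)$, $\omega=e^{\iota\phi}$ and $\kappa=D\phi\asymp\Lambda^{38}$. Errors of size $O(\err)$ will be negligible. The assumptions on $r$ give
\begin{equation}\label{eq:ranges}
\log k\le\Lambda\le k^{0.01}\log k,\qquad k\le r\log k\le k\Lambda,\qquad K\le D/2,\qquad q^2\ge k\Lambda^2\ge r .
\end{equation}

The \emph{cell} $b$ is the set of groups $I_b=\{j+4b,\dots,j+4b+3\}$. We call $I_0$ the \emph{core}, and we also use the cells in $\cB=\{K,\dots,D\}$. Let $J$ be the union of the core and these cells. Groups outside $J$ will be the same in $Z$ and $W$, so until the last step profiles are indexed by $J$.

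The \emph{mass} of a sign vector $u$ on a set of groups is $\sum_lp_lu_l$. On $I_b$, the patterns $\chi_0,\chi_1,\chi_2,\chi_3$ have the integer masses
\begin{equation}\label{eq:masses}
\sigma_b=2r-8b-3,\qquad1,\qquad2,\qquad0 .
\end{equation}
For $b\in\cB$ define
\[
d_b=\lfloor D/b\rfloor,\qquad c_b=\sin(d_b\phi),\qquad a_b=\frac{\sigma_b}{\sigma_0}c_b,\qquad\text{and set}\quad\beta=\frac1{4(1+\ip ac)}.
\]
The vectors $a$ and $c$ are indexed by $\cB$. For the core we separately put $d_0=q$ and $c_0=1$. For $b\in\cB$ we have $1\le d_b\le q$ and $0<c_b\le\kappa/b$. Thus
\begin{equation}\label{eq:cnorm}
a_b=(1+O(1/\Lambda))c_b,\qquad\norm c_2^2\le2\kappa^2/K=O(\Lambda^{-4}),\qquad0<\tfrac14-\beta=O(\Lambda^{-4}).
\end{equation}

\paragraph{Two kinds of profiles}
The \emph{comb} with $d$ teeth centered at $\zeta\in\mathbb{T}$ is the measure $\comb_d(\zeta)=\sum_{i=0}^{d-1}[\zeta\omega^{d-1-2i}]$. For signed measures on $\mathbb{T}$, write $\cM\equiv\cM'$ if $\cM-\cM'$ is invariant under $\zeta\mapsto-\zeta$. In particular $[-\zeta]\equiv-[\zeta]$, and equivalent measures have the same odd moments.

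\begin{definition}\label{def:profiles}
A \emph{mirror} profile has the form
\[
x_l=\exp\big(\iota\,\epsilon_b\,\chi_3(l)\,\alpha_b\big),\qquad l\in I_b,\quad b\in\{0\}\cup\cB,
\]
where $\alpha_b=\pi/2-d_b\phi$ and $\epsilon_b\in\{\pm1\}$. A profile $x$ is \emph{balanced} if it equals $\zeta_b\chi_{t_b}$ on each cell $b\in\cB$, for some $\zeta_b\in\mathbb{T}$ and $t_b\in\{0,1,2,3\}$, and
\[
\cM_x:=\sum_{l\in I_0}p_l\,\comb_q(x_l)+\sum_{b\in\cB}m_b\,\comb_{d_b}(\zeta_b)\equiv0 .
\]
Here $m_b$ is the mass of $\chi_{t_b}$ on $I_b$.
\end{definition}

A mirror profile equals $1$ on the core and has real part $c_b$ on $I_b$. The reflection $x\mapsto-\bar x$ negates its core, and moves its other coordinates only slightly.

\begin{lemma}\label{lem:equal}
Split the vertices into two classes, the first with mirror profiles and the second with balanced profiles. Replacing $x$ by $-\bar x$ throughout the first class leaves $\mu(x,x')$ unchanged for every pair of vertices.
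\end{lemma}

The proof is a Fourier computation, given in Appendix \ref{app:equal}.

\paragraph{Registers}
Balance consists of at least $q$ exact equations. We will satisfy them with a sparse random set of cells in $(D/2,D]$, where $d_b=1$ and a comb is a single point.

A \emph{coin} of value $2^i$ is one of the following sign vectors, on distinct cells from $(D/2,D]$. By \eqref{eq:masses}, its mass is $2^i$.
\begin{itemize}
\item For $i=0$, the pattern $\chi_1$ on one cell. For $i=1$, the pattern $\chi_2$ on one cell. For $i=2$, the pattern $\chi_2$ on each of two cells.
\item For $i\ge3$, the vectors $-\chi_0,\chi_0,\chi_0,-\chi_0$ on cells $b_1,b_2,b_3,b_4$ with $b_1-b_2-b_3+b_4=2^{i-3}$.
\end{itemize}
Let $N$ satisfy $D/4<2^N\le D/2$. A \emph{register} consists of two coins of each value $1,2,\dots,2^N$, and two \emph{parity cells} from $(D/2,D]$, with no cell used twice.

\begin{lemma}\label{lem:registers}
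\begin{enumerate}
\item Each register has a real vector $h$, with $\norm h_\infty\le2/D$, for which the following holds. For every integer $|m|\le2^N$ there is a random sign vector $u$ on the register that always has mass $m$ and satisfies $\E u=mh$. It agrees with each coin up to sign. On each parity cell it is $\pm\chi_1$ with probability $1/2$, and $\pm\chi_2$ otherwise.
\item There is a random family of $Q$ disjoint registers such that any given cell is used with probability $O(\Lambda^{-13})$. Two given distinct cells lie in the same register with probability $O(\Lambda^{-10}/k)$, and in two different registers with probability $O(\Lambda^{-26})$.
\end{enumerate}
\end{lemma}

This is proved in Appendix \ref{app:registers}. The linearity of $\E u$ in $m$ is what keeps the registers from creating correlations.

\paragraph{A random balanced profile}
We generate the profile in four steps.

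\medskip\noindent\emph{Step 1: the free cells.}
Draw the registers of Lemma \ref{lem:registers}, and call the other cells of $\cB$ \emph{free}. Let $\tau_{b,t}$ be the probability that cell $b$ belongs to a coin and has pattern $\pm\chi_t$ in it, plus, if $t\in\{1,2\}$, half the probability that $b$ is a parity cell. Then $\tau_b=\sum_t\tau_{b,t}$ is the probability that $b$ is not free, and $\tau_{b,3}=0$. Define a probability vector $\pi_b$ by
\begin{equation}\label{eq:pi}
(1-\beta)(\pi_{b,0},\pi_{b,1},\pi_{b,2},\pi_{b,3})=\Big(\tfrac14-\beta c_b^2,\ \tfrac14,\ \tfrac14,\ \tfrac14-\beta(1-c_b^2)\Big).
\end{equation}
Each free cell $b$ receives $t_b=t$ with probability $(\pi_{b,t}-\tau_{b,t})/(1-\tau_b)$, and a phase $\zeta_b$ that is uniform on the $4q$-th roots of unity. These choices are independent given the registers. The probabilities are nonnegative, because $\beta<1/4$ and $\pi_{b,t}=1/3+o(1)$ for $t\le2$.

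Call the law of this step $\Pb_0$. Put $\xi_b=\zeta_b$ if $b$ is free and $t_b=0$, and $\xi_b=0$ otherwise.

\medskip\noindent\emph{Step 2: a weak correlation between all cells.}
Define
\begin{equation}\label{eq:Delta}
f_b=\frac{c_b-a_b}4+(1-\beta)\tau_{b,0}\,a_b,\qquad\Delta=\frac{ff^T}{\ip fa},\qquad\text{so that}\quad\Delta a=f .
\end{equation}
The entry $\Delta_{bb'}$ will be the correlation between groups in cells $b$ and $b'$, and the identity $\Delta a=f$ will make the core uncorrelated with them. This is where the threshold comes from. Roughly, $a_b\approx\kappa/b$ and $f_b\approx\kappa/r$, so the harmonic series gives $\Delta_{bb'}\approx1/(r\log k)$. The same logarithm lets a weak constant interaction produce a bound state in Cooper's pairing problem \cite{Cooper}.

Set
\[
\Xi=\sum_{b\ne b'}\Phi_{bb'}\,\bar\xi_b\xi_{b'},\qquad\Phi_{bb'}=\frac{\Delta_{bb'}-\beta c_bc_{b'}}{(1-\beta)\,\E_0|\xi_b\xi_{b'}|^2}\quad(b\ne b'),\qquad\Phi_{bb}=0 .
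\]
The variable $\Xi$ is real, as $\Phi$ is real and symmetric. Also set
\[
S=-4\sum_{b\in\cB}a_b\xi_b,\qquad U=\sum_{b\text{ free},\ t_b\ne0}c_bm_b\zeta_b,\qquad\cN=\sum_{b\text{ free}}m_b\,\comb_{d_b}(\zeta_b).
\]
Let $\Omega$ be the event that
\[
|\Xi|\le1,\qquad|S|\le2,\qquad|U|\le1,\qquad\max_{\zeta\in\mathbb{T}}|\cN(\{\zeta\})-\cN(\{-\zeta\})|\le k\Lambda^{21}.
\]
We replace $\Pb_0$ by the law $\Pb$ whose density with respect to $\Pb_0$ is proportional to $(1+\Xi)1_\Omega$. The next lemma, proved in Appendix \ref{app:tilt}, shows that $\Delta$ and $\Pb$ are well defined.

\begin{lemma}\label{lem:tilt}
We have $\ip fa>0$ and
\[
\max_{b,b'}|\Delta_{bb'}|\le\delta_1:=\frac1{r(\log k-83\log\Lambda)}=O(1/k).
\]
The density of $\Pb$ with respect to $\Pb_0$ is at most $3$. Every function $X$ of Step 1 with $|X|\le1$ satisfies
\begin{equation}\label{eq:tilt}
\E X=\E_0[(1+\Xi)X]+O(k^{-9}).
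\end{equation}
\end{lemma}

\noindent\emph{Step 3: the core.}
Round $|S|$ at random, without bias, to one of its two neighbors in $\{2\sin(i\phi):0\le i\le q\}$, and keep the argument of $S$. The result $\widetilde S$ has conditional mean $S$, and $|\widetilde S-S|\le2\phi$. Since $|1-\omega^{2i}|=2\sin(i\phi)$, we can write $\widetilde S=\zeta_0(1-\omega^{2i})$ with $\zeta_0\in\mathbb{T}$. On the core, let $x$ be a uniformly random permutation of
\[
(\zeta_0,\ -\zeta_0,\ \zeta_0,\ -\zeta_0\omega^{2i}).
\]
These four numbers sum to $\widetilde S$.

\medskip\noindent\emph{Step 4: the registers.}
It remains to cancel $\cM'=\cN+\sum_{l\in I_0}p_l\comb_q(x_l)$. The measure $\cN$ lives on the $4q$-th roots of unity. On $\Omega$, it is equivalent to a measure with at most $2q$ atoms, whose masses are integers of modulus at most $k\Lambda^{21}$.

The four combs of the core live on $\zeta_0\omega^{q-1+2\mathbb{Z}}$. This set consists of $q$ antipodal pairs, and each comb contains one point of each pair. So the core part of $\cM'$ is equivalent to a measure on $q$ points, with masses $\sum_{l\in I_0}\pm p_l$. These are integers, because $\sigma_0$ and all $2p_l$ are, and their modulus is at most $\sigma_0\le k\Lambda^{21}$.

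Split all these masses into integers of modulus at most $2^N$. This takes at most $3q\lceil k\Lambda^{21}/2^N\rceil=O(k\Lambda^{-17})$ pieces, which is fewer than $Q$. After padding with zeros we obtain
\begin{equation}\label{eq:tasks}
-\cM'\equiv\sum_{i=1}^Q\hat m_i[\hat\zeta_i],\qquad\hat m_i\in\mathbb{Z},\quad|\hat m_i|\le2^N,\quad\hat\zeta_i\in\mathbb{T}.
\end{equation}
Assign the $Q$ terms to the $Q$ registers by a uniformly random bijection. On the register that receives term $i$, let $x=\hat\zeta_iu$, where $u$ has mass $\hat m_i$ and is drawn from Lemma \ref{lem:registers} with fresh randomness. The contribution of this register to $\cM_x$ is equivalent to $\hat m_i[\hat\zeta_i]$. Therefore $x$ is balanced for every outcome of the construction.

\paragraph{Second moments}
Let $\E$ denote expectation over the balanced profile just constructed. Let $\E_{\rm mir}$ denote expectation over a mirror profile with independent fair signs $\epsilon_b$. For $l\in I_b$ and $l'\in I_{b'}$, with $b,b'\in\{0\}\cup\cB$,
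\begin{equation}\label{eq:mirror}
\E_{\rm mir}[x_l\bar x_{l'}]=c_bc_{b'}+1_{\{b=b'\}}(1-c_b^2)\chi_3(l)\chi_3(l').
\end{equation}
Put $\Gamma=\beta\,\E_{\rm mir}[xx^*]+(1-\beta)\E[xx^*]$. We compute this matrix in Appendix \ref{app:gram}.

\begin{lemma}\label{lem:gram}
If $l\in I_b$ and $l'\in I_{b'}$ for distinct $b,b'\in\cB$, then $\Gamma_{ll'}=\Delta_{bb'}+O(\err)$. All other off-diagonal entries of $\Gamma$ are $O(\err)$.
\end{lemma}

\paragraph{Sampling the vertices}
Draw a pair $(x,y)$ as follows. With probability $\beta$, take a random mirror profile $x$ and let $y=-\bar x$. Otherwise take a random balanced profile $x$ and let $y=x$. For each $l\notin J$, let $x_l=y_l$ be an independent fair sign. Use $n$ independent copies of $x$ and $y$ as the profiles of $Z$ and $W$. By Lemma \ref{lem:equal}, $\Pb_Z=\Pb_W$ for every outcome.

Since \eqref{eq:mirror} is real, both $x$ and $y$ have second moment matrix $\Gamma$ on $J$. The coordinates outside $J$ are uncorrelated with all others. For $l\in I_b$, the mean of $x_j\bar y_l$ is $\Gamma_{jl}-2\beta c_b$, because mirror profiles have $x_j=1$ and $\E_{\rm mir}x_l=c_b$. By \eqref{eq:cnorm} and Lemma \ref{lem:gram}, its modulus is at most $1/2+O(\Lambda^{-4})$. For $l\notin J$ this mean is zero.

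Apply Bernstein's inequality and a union bound to the inner products among the $2k$ columns of $Z$ and $W$. With positive probability, all of them are within $O(\sqrt{(\log k)/n})=O(\err)$ of their means. Fix such an outcome. The bound on $|\ip{z_j}{w_l}|$ follows, and both configurations are $(\delta_1+O(\err))$-orthogonal. Finally, by \eqref{eq:ranges},
\[
\delta-\delta_1\ge\frac{7\log\Lambda}{r\log^2k}\ge7\err\log\Lambda,
\]
which exceeds the $O(\err)$ term for large $k$. \qed

\section{Conclusion and future directions}\label{sec:conclusion}

The orthogonality condition of \cite{CT} can be relaxed from a doubly exponentially small quantity to $(1-o(1))/(r\log k)$. For $r=k^{1+o(1)}$, no guarantee over $\cP(k,r)$ can go further, whichever estimator it concerns. Three questions remain open.

\paragraph{Partial recovery above the threshold}
We rule out squared correlation above $3/4+o(1)$, but not all positive correlation. It would be interesting to find the best achievable correlation as a function of $\delta/\delta_*$.

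\paragraph{Very small gaps}
When $r$ is a large power of $k$, the registers can no longer represent the required masses. We do not know whether the spectral method is still optimal in that range.

\paragraph{Irrational weights}
Propositions \ref{prop:spectral} and \ref{prop:irrational} give a range of $\delta$ in which the spectral method fails although the angles are identifiable. The number of vertices needed there may depend on how well $r$ is approximated by rationals.

\appendix

\section{Perturbation analysis}
We use a standard form of the Davis--Kahan theorem \cite{DK}. Let $A$ and $R$ be Hermitian. Suppose that the $j$-th largest eigenvalue $\vartheta$ of $A$ is at distance at least $g>0$ from the others. If $\widetilde v$ and $v$ are unit eigenvectors for the $j$-th largest eigenvalues of $A$ and $A+R$, then
\begin{equation}\label{eq:dk}
\sin\angle(v,\widetilde v)\le2\norm R_2/g .
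\end{equation}
Indeed, $\norm{(A-\vartheta I)v}_2$ is at least $g\sin\angle(v,\widetilde v)$, and by Weyl's inequality it is at most $2\norm R_2$.

\section{Useful concentration inequalities}
The following bounds hold for every $u>0$.

\paragraph{Bernstein's inequality}
If $X_i$ are independent centered real variables with $|X_i|\le B$ and $\sum_i\E X_i^2\le V$, then
\[
\Pb\Big(\Big|\sum_iX_i\Big|\ge u\Big)\le2\exp\Big(-\frac{u^2}{2V+2Bu/3}\Big).
\]
For complex sums we apply it to the real and imaginary parts.

\paragraph{The Hanson--Wright inequality {\cite[Theorem 1.1]{RV}}}
If $X$ has independent centered real coordinates bounded by $1$, and $A$ is a real matrix with zero diagonal, then
\[
\Pb(|X^TAX|>u)\le2\exp\Big(-\frac1C\min\Big\{\frac{u^2}{\norm A_F^2},\frac u{\norm A_2}\Big\}\Big).
\]

\paragraph{Spectral norm of random matrices {\cite[Corollary 3.12, Remark 3.13]{BvH}}}
Let $X$ be a real symmetric $m\times m$ matrix whose entries on and above the diagonal are independent, centered and bounded by $B$. If the variances in each row sum to at most $V$, then
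\[
\Pb\big(\norm X_2\ge3\sqrt{2V}+u\big)\le m\exp\big(-u^2/(CB^2)\big).
\]

\section{Proofs from Section \ref{sec:upper}}
Throughout this appendix, $M=P^{1/2}Z^*ZP^{1/2}=P+E$. The matrix $E$ has zero diagonal, and $|E_{ll'}|\le\delta\sqrt{p_lp_{l'}}$. The eigenvalues of $ZPZ^*$ are the eigenvalues $\vartheta_1\ge\dots\ge\vartheta_k\ge0$ of $M$, followed by zeros. We put $\vartheta_0=\infty$ and $\vartheta_{k+1}=0$.

\subsection{Proof of Lemma \ref{lem:population}}\label{app:population}
We measure vectors in a norm weighted by the distance to $p_j$, as is done for entrywise bounded perturbations in \cite{MS}. The sign change in \eqref{eq:coercive} is a standard device for indefinite forms \cite{GKMV}.

\begin{enumerate}
\item \textbf{(The other eigenvalues.)}
For $y\in\mathbb{C}^k$ with $y_j=0$, let $\norm y_\star^2=\sum_l|p_l-p_j||y_l|^2\ge g_j\norm y_2^2$. Write $y=y_++y_-$, with $y_+$ supported on $\{l<j\}$ and $y_-$ on $\{l>j\}$. By Cauchy--Schwarz,
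\[
|y_\pm^*Ey_\pm|\le\delta\Big(\sum_l\sqrt{p_l}\,|(y_\pm)_l|\Big)^2\le\delta L_j\norm{y_\pm}_\star^2 .
\]
Hence $\pm y_\pm^*(M-p_jI)y_\pm\ge s\norm{y_\pm}_\star^2$. The Courant--Fischer theorem gives
\begin{equation}\label{eq:others}
\vartheta_{j-1}\ge p_j+sg_j,\qquad\vartheta_{j+1}\le p_j-sg_j .
\end{equation}
For $j=k$ the second inequality holds because $g_k\le p_k$.

\item \textbf{(An approximate eigenvector.)}
The cross terms cancel in the real part below, so
\begin{equation}\label{eq:coercive}
\operatorname{Re}\,(y_+-y_-)^*(M-p_jI)y\ge s\norm y_\star^2 .
\end{equation}
Thus $M-p_jI$ with row and column $j$ deleted is invertible. Let $e_j$ be the $j$-th coordinate vector and $u=Ee_j$. Choose $y$ with $y_j=0$ such that $(M-p_jI)y$ agrees with $u$ outside coordinate $j$. We have
\[
\sum_{l\ne j}\frac{|u_l|^2}{|p_l-p_j|}\le2\delta^2p_jL_j=\rho s^2g_j .
\]
So \eqref{eq:coercive} and Cauchy--Schwarz give $\norm y_\star\le\sqrt{\rho g_j}$. It follows that $\norm y_2\le\sqrt\rho$ and $|u^*y|\le\rho sg_j$. By construction,
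\[
(M-p_jI)(e_j-y)=-(u^*y)e_j,\qquad\norm{e_j-y}_2\ge1 .
\]
Therefore $M$ has an eigenvalue within $\rho sg_j$ of $p_j$. By \eqref{eq:others} it is $\vartheta_j$, and it is at distance at least $3sg_j/4$ from the others.

\item \textbf{(The correlation.)}
Let $o$ be a unit eigenvector of $M$ for $\vartheta_j$. By \eqref{eq:others} and the last display, the component of $e_j-y$ orthogonal to $o$ has norm at most $\rho$. Hence $|o_j|^2\ge1-(\sqrt\rho+\rho)^2\ge1-9\rho/4$. We may take $\widetilde v_j=ZP^{1/2}o/\sqrt{\vartheta_j}$, which gives $z_j^*\widetilde v_j=\sqrt{\vartheta_j/p_j}\;o_j$. Since $g_j\le p_j$, we have $\vartheta_j\ge(1-\rho)p_j$. Thus $|\ip{z_j}{\widetilde v_j}|^2\ge1-4\rho$. \qed
\end{enumerate}

\subsection{Proof of Lemma \ref{lem:noise}}\label{app:noise}
The argument is that of \cite{CT}. The entries of $R=H-\E H$ above the diagonal are independent and centered, have modulus at most $2$, and have variance at most $\lambda$. Write $\operatorname{Im}R=Y-Y^T$ with $Y$ strictly upper triangular. Apply the spectral norm bound to $\operatorname{Re}R$ and to $\left(\begin{smallmatrix}0&Y\\Y^T&0\end{smallmatrix}\right)$, with $V=n\lambda$, $B=2$ and $u$ a large multiple of $\sqrt{\log n}$. Then use $\norm R_2\le\norm{\operatorname{Re}R}_2+2\norm Y_2$. \qed

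\subsection{Proof of Proposition \ref{prop:spectral}}\label{app:spectral}
Consider a random sign vector whose first coordinate is an independent fair sign. With probability $\delta$ its other coordinates share one fair sign, and otherwise they are independent fair signs. All probabilities are rational, so for infinitely many $n$ this law is the empirical law of $n$ vectors. Use these as the rows of $\sqrt n\,Z$.

Then $z_1$ is orthogonal to the other columns, so it is an eigenvector of $ZPZ^*$ with eigenvalue $p_1$. The other columns have pairwise inner products $\delta$. For $l\ge2$ put $u_l=p_l/(p_1-p_l)\le p_1/g_1$ and $y_l=u_l/\sqrt{p_l}$, and let $y_1=0$. Then
\[
y^*(M-p_1I)y=-L_1+\delta L_1^2-\delta\sum_{l\ge2}u_l^2\ge L_1\big(\delta(L_1-p_1/g_1)-1\big)>0 .
\]
So the top eigenvalue exceeds $p_1$, and its eigenspace is orthogonal to $z_1$. \qed

\section{Proofs from Section \ref{sec:lower}}

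\subsection{Proof of Lemma \ref{lem:equal}}\label{app:equal}
Pairs within the second class do not change.

Let $x,x'$ be mirror profiles. Reflecting both replaces $x_l\overline{x'_l}$ by its conjugate. On $I_b$ this product is $\exp(\iota(\epsilon_b-\epsilon_b')\chi_3(l)\alpha_b)$. Since $\chi_3$ has mass zero, its two values carry equal weight. So $\mu(x,x')$ is invariant under conjugation.

Now let $x$ be a mirror profile, $y=-\bar x$, and let $x'$ be balanced. A finite measure on $\mathbb{T}$ is determined by its Fourier coefficients. It therefore suffices to show, for every integer $\nu$, that
\[
F_\nu:=\sum_{l\in J}p_l(x_l^\nu-y_l^\nu)\,\overline{x'_l}^{\,\nu}=0 .
\]

If $\nu$ is even, then $x_l^\nu-y_l^\nu=2\iota\epsilon_b\chi_3(l)\sin(\nu\alpha_b)$ on $I_b$. This vanishes on the core, where $\alpha_0=0$. On any other cell, $(x_l')^\nu$ is constant and $\chi_3$ has mass zero. Hence $F_\nu=0$.

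If $\nu$ is odd, then on $I_b$, including the core,
\[
x_l^\nu-y_l^\nu=2\cos(\nu\alpha_b)=2\sin(\nu\pi/2)\sin(\nu d_b\phi).
\]
Summing a geometric series gives
\begin{equation}\label{eq:comb}
\sin(\nu\phi)\int z^\nu\,\comb_d(\zeta)(dz)=\zeta^\nu\sin(\nu d\phi).
\end{equation}
Also $\sum_{l\in I_b}p_l(x_l')^\nu=m_b\zeta_b^\nu$ for $b\in\cB$. Therefore
\[
\overline{F_\nu}=2\sin(\nu\pi/2)\sin(\nu\phi)\int z^\nu\,\cM_{x'}(dz),
\]
which is zero because $\cM_{x'}\equiv0$. \qed

\subsection{Proof of Lemma \ref{lem:registers}}\label{app:registers}
\begin{enumerate}
\item \textbf{(Representing a mass.)}
We round one binary digit at a time, a technique familiar from discrepancy theory \cite{LSV}. Give the first parity cell the pattern $\chi_1$ or $\chi_2$ with equal probability. Give the second whichever of these makes their total mass congruent to $m$ modulo $2$. Its pattern is then uniform as well. Multiply the two cells by independent fair signs. The mass $m^{(0)}$ that remains to be represented is even, has mean $m$, and satisfies $|m^{(0)}|\le2^N+4\le2^{N+1}$.

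Suppose that $i<N$ and that the remainder $m^{(i)}$ is a multiple of $2^{i+1}$ in $[-2^{N+1},2^{N+1}]$. Draw a fresh fair sign $\epsilon$. Multiply the two coins of value $2^i$ by $(\epsilon,-\epsilon)$ if $2^{i+2}$ divides $m^{(i)}$, and by $(\epsilon,\epsilon)$ otherwise. The new remainder $m^{(i+1)}$ is a nearest multiple of $2^{i+2}$ to $m^{(i)}$. It stays in the same interval, and its mean is still $m$.

At the end, $m^{(N)}\in\{0,\pm2^{N+1}\}$. Multiply the last two coins by $(\epsilon,-\epsilon)$ or by $\pm(1,1)$ accordingly. Each of these two signs has mean $m/2^{N+1}$, and every other coordinate of $u$ has mean zero. So $\E u=mh$ with $\norm h_\infty=2^{-N-1}\le2/D$.

\item \textbf{(Placing the registers.)}
A register has $O(\Lambda)$ cells. Propose their indices independently and uniformly among the integers of $[0.7D,0.75D]$, except that in each four-cell coin we set $b_4=b_2+b_3-b_1+2^{i-3}$. This index lies in $[0.65D,0.87D]$. Any one index takes a given value with probability $O(1/D)$, and any two take a given pair of values with probability $O(1/D^2)$.

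Choose the $Q$ registers in turn, conditioning each proposal on having no repeated cell and no cell of an earlier register. Whatever the past, the excluded event has probability $O(Q\Lambda^2/D)\le1/2$. So, given the past, the new register contains a given cell with probability $O(\Lambda/D)$, and two given cells with probability $O(\Lambda^2/D^2)$. Summing over registers, and over pairs of registers, gives the bounds $O(Q\Lambda/D)$, $O(Q\Lambda^2/D^2)$ and $O(Q^2\Lambda^2/D^2)$. These are the three stated estimates. \qed
\end{enumerate}

\subsection{Proof of Lemma \ref{lem:tilt}}\label{app:tilt}
\begin{enumerate}
\item \textbf{(Bounding $\Delta$.)}
By \eqref{eq:masses}, $(c_b-a_b)/4=2bc_b/\sigma_0$. The second term of $f_b$ vanishes unless $b>D/2$, and then it is $O(\Lambda^{-13}\kappa/D)=O(\Lambda^{-10}\kappa/r)$. Since $d_b\phi\le\kappa/K=O(\Lambda^{-42})$, we have
\[
\kappa\big(1-b/D-O(1/\Lambda)\big)\le bc_b\le\kappa .
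\]
Together with $\sigma_0=2r-3$ and \eqref{eq:cnorm}, this gives
\[
|f_b|\le\frac\kappa r\big(1+O(1/\Lambda)\big),\qquad f_ba_b=\frac{\kappa^2}{rb}\big(1+O(b/D+1/\Lambda)\big).
\]
Summing over $b\in\cB$ and using $\Lambda\ge\log k$, we obtain
\[
\ip fa=\frac{\kappa^2}r\big(\log(D/K)+O(1)\big)=\frac{\kappa^2}r\big(\log k-82\log\Lambda+O(1)\big)>0 .
\]
Hence $|\Delta_{bb'}|\le1/(r(\log k-82\log\Lambda-O(1)))\le\delta_1$. By \eqref{eq:ranges}, $\delta_1=O(1/(r\log k))=O(1/k)$.

\item \textbf{(The event $\Omega$.)}
For $b\ne b'$ we have $\E_0|\xi_b\xi_{b'}|^2=1/9+o(1)$. Thus
\[
\norm\Phi_F=O(D\delta_1+\norm c_2^2)=O(\Lambda^{-2}).
\]
Under $\Pb_0$, condition on the registers and the patterns, so that only the independent phases are random. Then $\Xi$ is the sum of the quadratic forms of $\Phi$ at $\operatorname{Re}\xi$ and at $\operatorname{Im}\xi$. By the Hanson--Wright inequality, $|\Xi|>1$ has probability at most $4e^{-\Lambda^2/C}$.

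The sums $S$ and $U$ have independent centered terms of size $O(\Lambda^{-2})$ and total variance $O(\Lambda^{-4})$. Bernstein's inequality gives a bound of the same form for the events $|S|>2$ and $|U|>1$.

Fix a $4q$-th root of unity $\zeta$. The contributions of the free cells to $\cN(\{\zeta\})-\cN(\{-\zeta\})$ are independent and symmetric. That of cell $b$ has modulus at most $2r$, and is nonzero with probability at most $d_b/(2q)$. The total variance is $O(r^2(D/q)\log k)=O(k^2\Lambda^{40})$. By Bernstein's inequality, the modulus of the sum exceeds $k\Lambda^{21}$ with probability at most $2e^{-\Lambda^2/C}$. A union bound, with $\Lambda\ge\log k$, gives $\Pb_0(\Omega^c)\le k^{-10}$.

\item \textbf{(The change of measure.)}
We always have $|\Xi|\le D\norm\Phi_F\le k$. So for $|X|\le1$,
\[
\E_0[(1+\Xi)1_\Omega X]=\E_0[(1+\Xi)X]+O(k^{-9}).
\]
Since $\E_0\Xi=0$, the normalizing constant is $1+O(k^{-9})$. This proves \eqref{eq:tilt}. The density bound follows from $0\le1+\Xi\le2$ on $\Omega$. \qed
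\end{enumerate}

\subsection{Proof of Lemma \ref{lem:gram}}\label{app:gram}
Let $\cF_2$ denote the information available after Step 2, namely the positions of the registers and the values on the free cells. Let $\cF_3$ also include Step 3. The terms in \eqref{eq:tasks} are determined by $\cF_3$.

\begin{enumerate}
\item \textbf{(Two groups in one cell $b\in\cB$.)}
In a balanced profile, $x_l\bar x_{l'}=\chi_{t_b}(l)\chi_{t_b}(l')$. By Lemma \ref{lem:registers}, $\Pb(t_b=t\mid\cF_2)$ is a function of the registers and the free patterns alone. The $\Pb_0$-mean of this function is $\tau_{b,t}+(\pi_{b,t}-\tau_{b,t})=\pi_{b,t}$. Under $\Pb_0$, the variable $\Xi$ is centered given the registers and the free patterns. So \eqref{eq:tilt} gives $\Pb(t_b=t)=\pi_{b,t}+O(k^{-9})$. By \eqref{eq:pi} and \eqref{eq:mirror}, for $l\ne l'$,
\[
\Gamma_{ll'}=\frac14\sum_{t=0}^3\chi_t(l)\chi_t(l')+O(k^{-9})=O(k^{-9}).
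\]

\item \textbf{(The registers are negligible.)}
Let $l$ and $l'$ lie in different cells, one of which may be the core. We show that the event that at least one of them lies in a register contributes $O(\err)$ to $\E[x_l\bar x_{l'}]$.

Let $T=\sum_i\hat m_i\hat\zeta_i$. Taking first moments in \eqref{eq:tasks}, and using \eqref{eq:comb} with $\nu=1$, we get
\[
-T\sin\phi=\sum_{g\in I_0}p_gx_g+\sum_{b\text{ free}}c_bm_b\zeta_b=\Big(\frac{\sigma_0}4\widetilde S+O(1)\Big)+\Big(-\frac{\sigma_0}4S+U\Big).
\]
Therefore, for every outcome,
\begin{equation}\label{eq:T}
T=-\frac{\sigma_0}{4\sin\phi}(\widetilde S-S)+O(q),\qquad|T|=O(r+q)=O(k\Lambda).
\end{equation}
There are three cases, and which one occurs is determined by $\cF_2$.

\emph{Exactly one group, say $l$, lies in a register.} The random assignment in Step 4 and Lemma \ref{lem:registers} give $\E[x_l\mid\cF_3]=h_lT/Q$. If $l'$ is in a free cell, then $\E[(\widetilde S-S)\bar x_{l'}\mid\cF_2]=0$. If $l'$ is in the core, averaging over the permutation shows that this expectation equals $\frac14\E[|\widetilde S-S|^2\mid\cF_2]=O(q^{-2})$. In both cases \eqref{eq:T} and $r\le q^2$ give $\E[T\bar x_{l'}\mid\cF_2]=O(q)$. The contribution is $O(q/(DQ))=O(\Lambda^{-22}/k)$.

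\emph{They lie in different registers.} These receive a uniformly random ordered pair of distinct terms, and are then filled independently. So
\[
\E[x_l\bar x_{l'}\mid\cF_3]=h_lh_{l'}\frac{|T|^2-\sum_i\hat m_i^2}{Q(Q-1)}=O\Big(\frac{\Lambda^6+Q}{Q^2}\Big)=O(\Lambda^{16}/k).
\]
By Lemmas \ref{lem:registers} and \ref{lem:tilt}, this case has probability $O(\Lambda^{-26})$. It contributes $O(\Lambda^{-10}/k)$.

\emph{They lie in the same register.} This case has probability $O(\Lambda^{-10}/k)$, by the same lemmas.

\item \textbf{(Two different cells $b,b'\in\cB$.)}
The phase of a free cell with a pattern other than $\chi_0$ does not occur in $\Xi$ or in $\xi$. Averaging over that phase in \eqref{eq:tilt} shows that, when both cells are free, such patterns contribute $O(k^{-9})$. With item 2, this gives $\E[x_l\bar x_{l'}]=\E[\xi_b\bar\xi_{b'}]+O(\err)$.

The phases satisfy $\E_0\zeta_b=\E_0\zeta_b^2=0$. So the only term that survives in $\E_0[(1+\Xi)\xi_b\bar\xi_{b'}]$ is $\Phi_{bb'}\E_0|\xi_b\xi_{b'}|^2$. Thus
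\begin{equation}\label{eq:offdiag}
(1-\beta)\E[\xi_b\bar\xi_{b'}]=\Delta_{bb'}-\beta c_bc_{b'}+O(k^{-9}).
\end{equation}
Adding the mirror contribution $\beta c_bc_{b'}$ gives $\Gamma_{ll'}=\Delta_{bb'}+O(\err)$.

\item \textbf{(The core and a cell $b\in\cB$.)}
As in item 1,
\[
(1-\beta)\E|\xi_b|^2=\tfrac14-\beta c_b^2-(1-\beta)\tau_{b,0}+O(k^{-9}).
\]
Combine this with \eqref{eq:offdiag}. Then use \eqref{eq:Delta} and the identity $\frac14-\beta\ip ac=\beta$. We find
\begin{align}
-\frac{1-\beta}4\E[S\bar\xi_b]
&=\frac{a_b}4-(1-\beta)\tau_{b,0}a_b+(\Delta a)_b-\Delta_{bb}a_b-\beta c_b\ip ac+O(k^{-8})\nonumber\\
&=\beta c_b-\Delta_{bb}a_b+O(k^{-8}).\label{eq:key}
\end{align}
Let $l\in I_0$ and $l'\in I_b$. We have $\E[x_l\mid\cF_2]=S/4$. Discarding registers by item 2, and patterns other than $\chi_0$ as in item 3, gives $\E[x_l\bar x_{l'}]=\frac14\E[S\bar\xi_b]+O(\err)$. The mirror contribution is $\beta c_b$. So $\Gamma_{ll'}=\Delta_{bb}a_b+O(\err)=O(\err)$, because $\Delta_{bb}=O(1/k)$ and $a_b=O(\Lambda^{-2})$.

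\item \textbf{(Two groups in the core.)}
Multiply \eqref{eq:key} by $a_b$ and sum over $b\in\cB$. This gives
\[
\frac{1-\beta}{16}\E|S|^2=\beta\ip ac+O(\err)=\frac14-\beta+O(\err).
\]
The rounding is unbiased, so $\E|\widetilde S|^2=\E|S|^2+O(q^{-2})$, and $q^{-2}\le\err$. Averaging over the permutation gives $\E[x_l\bar x_{l'}]=(\E|\widetilde S|^2-4)/12$ for distinct $l,l'\in I_0$. Hence
\[
\Gamma_{ll'}=\beta+\frac43\Big(\frac14-\beta\Big)-\frac{1-\beta}3+O(\err)=O(\err).
\]
\end{enumerate}
This covers all off-diagonal entries. \qed

\subsection{Proof of Proposition \ref{prop:irrational}}\label{app:irrational}
The outlier distribution has no atoms, so $\Pb_Z=\Pb_W$ implies that the measures $\mu$ agree for every pair of vertices. Fix a pair and a value of the offset. The sets of groups that take this value in $Z$ and in $W$ have the same total weight. Since $r$ is irrational, they also have the same cardinality. Summing over the values gives
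\[
ZPZ^*=WPW^*\qquad\text{and}\qquad ZZ^*=WW^* .
\]
By Gershgorin's theorem, $Z$ has full column rank. The second identity gives $W=ZV$ with $V$ unitary, and the first then gives $VPV^*=P$. As the weights are distinct, $V$ is diagonal. \qed

\end{document}
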